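# The price of truthfulness in comparative e-backtesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank passes a comparative backtest by showing that its risk forecasts score better than the regulator's standard forecasts. The true risk minimizes the expected score, but it need not be the report that passes soonest. We determine how fast evidence can accumulate in a backtest that the bank cannot accelerate by misreporting. Let $\delta$ be the score advantage of the true forecast. Without an incentive constraint, the optimal growth rate of an e-process has order $\delta$. For Value-at-Risk and Expected Shortfall, even approximate truthfulness lowers it to order $\delta^2$. For Value-at-Risk we find the sharp constant and an explicit test attaining it. For the mean and expectiles, approximate truthfulness preserves the order $\delta$. Exact truthfulness gives $\delta^2$ under weak dominance and $\delta/\log(1/\delta)$ under conditional dominance, with a sharp constant for the mean.

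## 1 Introduction

Regulators let banks forecast Value-at-Risk (VaR) and Expected Shortfall (ES) with internal models because a bank knows things about its portfolio that they do not. A comparative backtest asks the bank to show that its model outperforms a standard one (Fissler et al., 2016; Nolde and Ziegel, 2017). Jiao, Wang and Zhao (2025), hereafter JWZ, made the comparison anytime valid. Their e-three-zone approach turns green once there is enough evidence that the internal model has the lower average expected score.

Strictly consistent scores are meant to reward honest forecasts. The bank, however, is rewarded for passing. Consider the JWZ test for the mean, with squared error, iid $\mathrm N(\theta_0,1)$ losses, $\theta_0>0$, and standard forecast $0$. A constant report $r>0$ is green when the lower end of the confidence region for $\theta_0$ exceeds $r/2$. This region is computed from the losses alone. Hence every understated report $r\in(0,\theta_0)$ is green whenever the truth is, and a report near zero needs only half the precision.

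Two features of comparative backtests make this hard to repair.

1. The bank's report determines the null hypothesis. Moving it toward the standard forecast reduces the noise of the score difference faster than the signal.
2. The regulator cannot observe the bank's information, so she cannot tell whether some of it has been withheld.

We therefore ask: *how powerful can a comparative e-backtest be if honest reporting must maximize the bank's expected log evidence?* The table gives the order of the optimal daily growth rate as the score advantage $\delta$ tends to zero.

| Risk measure | No constraint | Asymptotically truthful | Exactly truthful, conditional null | Exactly truthful, weak null |
|---|---|---|---|---|
| VaR, (ES, VaR) | $\delta$ | $\delta^2$ | $\delta^2$ | $\delta^2$ |
| Mean, expectile | $\delta$ | $\delta$ | $\delta/\log(1/\delta)$ | $\delta^2$ |

Every entry is an upper bound over all e-processes in its class, matched by a construction. The results fall into three groups.

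1. For VaR and ES, we prove that truthfulness squares the rate (Theorems 1 and 2). For VaR we obtain the sharp constant, allowing unbounded losses. Any test with substantial power after $o(\delta^{-2})$ days, whether or not it uses e-values, rewards some bank for discarding information (Corollary 1).
2. For the mean and expectiles, we keep the total gain from misreporting below any given tolerance without changing the order of the rate (Proposition 3).
3. For these functionals, exact truthfulness separates the weak null of JWZ from the conditional null (Theorems 3 and 4). The sharp constant for the mean does not depend on the variance of the losses.

Appendix A states four lemmas, and Appendix B contains the proofs.

### 1.1 Literature review

Tests based on score differences go back to Diebold and Mariano (1995). Henzi and Ziegel (2022) and Choe and Ramdas (2024) developed anytime-valid versions, and our Hoeffding-type e-processes follow the latter. Coelho (2026) found the sample sizes needed to compare given tail forecasts. He also showed that certifying the lower of two ES forecasts requires a tail assumption. These papers, like JWZ, take the forecasts as given.

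That shrinking toward a benchmark can raise a test statistic is related to encompassing tests (Harvey et al., 1998; Pincheira, 2013). That proper scores do not make contests truthful is also known (Witkowski et al., 2023). Bates et al. (2022) connected e-values with incentives, and Ramdas (2026) constructed truthful menus of e-values. In the latter work the null is fixed, the report is made once, and the payoff is linear in the e-value.

The closest sequential results concern calibration measures (Haghtalab et al., 2024). Gokul et al. (2026) showed that a sound and complete calibration measure can be approximately, but not exactly, truthful. Proposition 3 uses their idea of combining a proper score with a penalty that honest reports rarely trigger. Exactly truthful comparative backtests do exist, so the issue here is their power. To our knowledge, it has not been determined before.

Our proofs use three established tools: the convex representation of proper scoring rules (Savage, 1971), splitting a distribution by a signal (Kamenica and Gentzkow, 2011), and reducing e-processes to products of daily e-values (see Clerico, 2026).

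## 2 Preliminaries

### 2.1 Risk measures and scoring functions

Let $\mathcal X$ be an interval. Let $\mathcal M$ be the convex set of laws on $\mathcal X$ with an almost everywhere positive density and finite variance. Fix $p\in(0,1)$ and put $\underline p=\min(p,1-p)$. We consider three risk measures $\psi$, each single-valued on $\mathcal M$, with strictly consistent scores $S$ (Gneiting, 2011; Fissler and Ziegel, 2016).

1. **VaR.** The interval $\mathcal X$ is arbitrary, and $S(x,r)=(1-p)r+(x-r)_+$.
2. **(ES, VaR).** The interval $\mathcal X$ is compact, $r=(a,b)\in\mathcal X^2$, and
$$S(x,r)=\phi'(a)\{(x-b)_++(1-p)(b-a)\}+(1-p)\phi(a),$$
where $\phi\in C^2(\mathcal X)$ and $\phi'>0>\phi''$. On positive intervals, $\phi=\sqrt{\cdot}$ and $\phi=\log$ give the scores used by JWZ.
3. **Expectile.** Here $\mathcal X=[0,1]$ and $S(x,r)=2p(x-r)_+^2+2(1-p)(r-x)_+^2$. The case $p=1/2$ is the mean with squared error.

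The standard forecast is a constant $r^*$ with coordinates in the interior of $\mathcal X$. The score gain of a report $r$, and the advantage of the true forecast under $G\in\mathcal M$, are
$$D(x,r)=S(x,r^*)-S(x,r),\qquad \delta(G)=\int D(x,\psi(G))\,dG(x).$$
Write $\operatorname{osc}(r)=\sup_xD(x,r)-\inf_xD(x,r)$.

Throughout, $F\in\mathcal M$ is fixed, and its density $f$ is continuous and positive on the interior of $\mathcal X$. Put $r_0=\psi(F)$, $\varepsilon=|r^*-r_0|>0$ and $\delta=\delta(F)$. Asymptotic notation refers to $\varepsilon\to0$, with constants depending on $F$ and $S$. A Taylor expansion of the expected score gives $\delta\asymp\varepsilon^2$ in all three cases.

### 2.2 Reports and backtesting hypotheses

A *scenario* is a filtered probability space with adapted losses $L_t$ whose conditional laws $Q_t$ given $\mathcal F_{t-1}$ lie in $\mathcal M$. The filtration is the bank's information. A *strategy* is a predictable sequence of reported laws $\widehat Q_t\in\mathcal M$, with risk forecasts $R_t=\psi(\widehat Q_t)$. It is *honest* if $\widehat Q_t=Q_t$ for all $t$.

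The regulator sees only reports and losses. Letting her see whole laws strengthens the impossibility results. Our constructions need at most one number each day besides $R_t$.

With $D_t=D(L_t,R_t)$, the bank passes by rejecting one of
$$H_w:\ \sum_{s\le t}\mathbb E[D_s\mid\mathcal F_{s-1}]\le0\ \text{ a.s. for all }t,\qquad H_c:\ \mathbb E[D_t\mid\mathcal F_{t-1}]\le0\ \text{ a.s. for all }t.$$
The weak null $H_w$ is the hypothesis $H^+(\psi)$ of JWZ. It contains the conditional null $H_c$.

### 2.3 E-processes and truthfulness

A *backtest* is a sequence of positive measurable functions $M_n=M_n(\widehat Q_1,L_1,\dots,\widehat Q_n,L_n)$, with $M_0=1$. We assume that, for fixed reports, $\log M_n$ is integrable under every product of laws in $\mathcal M$. The backtest is *valid for $H$* if $\mathbb E M_\tau\le1$ for all finite stopping times $\tau$, whenever the scenario and strategy satisfy $H$.

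Its *manipulation gain* is
$$\gamma_n=\sup\left\{\mathbb E\log M_n^{\text{strategy}}-\mathbb E\log M_n^{\text{honest}}\right\},$$
where the supremum is over scenarios and strategies for which both logarithms are integrable. The backtest is *exactly truthful* if $\gamma_n=0$ for all $n$. It is *asymptotically truthful* if $\gamma_n/n\to0$.

Let $\mathbb E_F$ refer to an honest bank with $Q_t=F$ for all $t$. The *rate* of a backtest is $\limsup_n n^{-1}\mathbb E_F\log M_n$. For small $\alpha$, a product of iid factors with rate $\rho>0$ reaches $1/\alpha$ after about $\log(1/\alpha)/\rho$ days.

Let $\rho_c^{\rm all}$, $\rho_c^{\rm as}$ and $\rho_c^{\rm ex}$ be the suprema of the rate over all, asymptotically truthful, and exactly truthful backtests valid for $H_c$. Define $\rho_w^{\rm all}$, $\rho_w^{\rm as}$ and $\rho_w^{\rm ex}$ likewise for $H_w$. Then $\rho^{\rm ex}\le\rho^{\rm as}\le\rho^{\rm all}$ for each null, and $\rho_w\le\rho_c$ for each class.

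## 3 Truthful comparative e-backtests

### 3.1 The unconstrained rate and a bound from private information

For $\lambda\ge0$, Hoeffding's lemma shows that
$$\log M_n=\sum_{t\le n}\left\{\lambda D_t-\lambda^2\operatorname{osc}(R_t)^2/8\right\}\tag{1}$$
defines a backtest valid for $H_w$. Its penalty depends on the report, which invites shrinkage. If $\mathcal X$ is compact, we can remove this dependence by using $O^*=\sup_r\operatorname{osc}(r)$:
$$\log M_n=\sum_{t\le n}\left\{\lambda D_t-(\lambda O^*)^2/8\right\}.\tag{2}$$
This backtest is exactly truthful and valid for $H_w$. Its best rate is only $2(\delta/O^*)^2$, which should be compared with the following benchmark.

**Proposition 1.** *In all three cases, $\rho_w^{\rm all}\asymp\rho_c^{\rm all}\asymp\delta$. For VaR, $\rho_c^{\rm all}\sim\delta^2/\{2p(1-p)\varepsilon^2\}$.*

The evidence available to an honest bank with law $G$ is limited by
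$$K(G)=\inf\left\{\mathrm{KL}(G\|P):P\in\mathcal M,\ \int D(x,\psi(G))\,dP(x)\le0\right\}.$$
Let $F=\sum_jw_jG_j$ be a finite mixture of laws in $\mathcal M$. In the associated *informed scenario*, the bank receives an independent signal before each day. The signal equals $j$ with probability $w_j$, and the loss then has law $G_j$. A bank that ignores its signals and reports $F$ is indistinguishable from an honest bank with iid losses $F$.

**Proposition 2.** *Put $\kappa=\sum_jw_jK(G_j)$.*

*(i) Every backtest valid for $H_c$ satisfies $\mathbb E_F\log M_n\le n\kappa+\gamma_n$. In particular, $\rho_c^{\rm as}\le\kappa$.*

*(ii) Consider any rule, possibly randomized, that is based on reports and losses and passes a bank with probability at most $\alpha$ under $H_c$. It passes the honest informed bank by day $n$ with probability at most $\alpha+\sqrt{n\kappa/2}$.*

### 3.2 Value-at-Risk and Expected Shortfall

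For VaR we base the penalty on the distance between the *loss* and the standard forecast. The simplest version is
$$\log M_n=\sum_{t\le n}\left\{\lambda D_t-\tfrac12\lambda^2(L_t-r^*)^2\right\},\qquad\lambda\ge0.\tag{3}$$
For a sharper version, let
$$V(x,r)=\begin{cases}p\,(x-r^*)_+^2,&r\ge r^*,\\(1-p)(r^*-x)_+^2,&r<r^*,\end{cases}$$
and let the bank's report determine the bet:
$$\log M_n=\sum_{t\le n}\left\{\lambda_tD_t-\tfrac12\lambda_t^2V(L_t,R_t)\right\},\qquad\lambda_t=\frac{\delta(\widehat Q_t)}{\int V(x,R_t)\,d\widehat Q_t(x)}.\tag{4}$$

**Theorem 1.** *Let $\psi=\mathrm{VaR}_p$ and $v=\int V(x,r_0)\,dF(x)$.*

*(i) Backtests (3) and (4) are exactly truthful. The first is valid for $H_w$, and its best rate is $\delta^2/\{2\mathbb E_F(L_1-r^*)^2\}$. The second is valid for $H_c$ and has rate $\delta^2/(2v)$.*

*(ii) We have*
$$\rho_c^{\rm ex}\sim\rho_c^{\rm as}\sim\frac{\delta^2}{2v},\qquad\rho_w^{\rm ex}\asymp\rho_w^{\rm as}\asymp\delta^2.$$

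Thus the single backtest (4), which has no tuning parameter, is asymptotically optimal among truthful backtests for every $F$ as in Section 2.1.

One might hope that the ES component, which depends more smoothly on the loss distribution, restores the faster rate. It does not, even when the standard VaR is correct and only the standard ES is wrong.

**Theorem 2.** *Let $\psi=(\mathrm{ES}_p,\mathrm{VaR}_p)$. Then $\rho_w^{\rm ex}$, $\rho_w^{\rm as}$, $\rho_c^{\rm ex}$ and $\rho_c^{\rm as}$ all have order $\delta^2$, uniformly in the direction of $r^*-r_0$.*

Both upper bounds use signals that reveal a region of very low density next to the standard VaR. On such days the honest VaR lies at the far end of that region. Reporting it adds noise of order one and gains only $O(\delta)$. The same signals limit the probability of passing.

**Corollary 1.** *For VaR and (ES, VaR), there is a constant $C$ with the following property. For all small $\varepsilon$ there is an informed scenario in which every rule of level $\alpha$ under $H_c$ passes the honest bank by day $n$ with probability at most $\alpha+C\delta\sqrt n$.*

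By Chebyshev's inequality, the tuned backtest (1) has power tending to one under $F$ when $n\delta\to\infty$. Hence, for $\delta^{-1}\ll n\ll\delta^{-2}$, discarding its signal raises the bank's chance of passing from at most $\alpha+o(1)$ to $1-o(1)$. This happens although information can only improve the expected score (Holzmann and Eulert, 2014).

### 3.3 The mean and expectiles

For expectiles, a large departure from the standard forecast implies a large score advantage. It then suffices to cap the evidence. For $\gamma\in(0,1]$ and $\lambda=\underline p/5$, let
$$\log M_n=\min\Big\{\log\gamma+\lambda\sum_{t\le n}D_t,\ \ 2\lambda\sum_{t\le n}D_t-8\lambda^2\sum_{t\le n}(R_t-r^*)^2\Big\}.\tag{5}$$

**Proposition 3.** *For an expectile, backtest (5) is valid for $H_w$, has rate $\underline p\,\delta/5$, and satisfies $\gamma_n\le\gamma$ for every $n$. Hence $\rho_w^{\rm as}\asymp\rho_c^{\rm as}\asymp\delta$.*

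The rate does not depend on $\gamma$, but the initial charge $\log(1/\gamma)$ diverges as $\gamma\downarrow0$. At tolerance zero the optimal order changes.

**Theorem 3.** *For an expectile, $\rho_w^{\rm ex}\asymp\delta^2$.*

Under $H_c$ the bet may increase with the advantage that the bank claims. Put $b(s)=s/\underline p$ for a general expectile, and $b(s)=2r^*(1-r^*)s+3s^{3/2}$ for the mean. For $\zeta>0$ and $C\ge1$, set $\lambda(0)=0$ and
$$\lambda(s)=\Big\{C+(1+\zeta)\int_s^2\frac{b'(x)}x\,dx\Big\}^{-1},\qquad0<s\le2.$$
With $\widehat\delta_t=\delta(\widehat Q_t)$, define
$$\log M_n=\sum_{t\le n}\Big\{\lambda(\widehat\delta_t)(D_t-\widehat\delta_t)+\int_0^{\widehat\delta_t}\lambda(s)\,ds\Big\}.\tag{6}$$

**Theorem 4.** *For an expectile, $\rho_c^{\rm ex}\asymp\delta/\log(1/\delta)$. For the mean,*
$$\rho_c^{\rm ex}\sim\frac{\delta}{2r_0(1-r_0)\log(1/\delta)}.$$
*For large $C$, backtest (6) is exactly truthful, is valid for $H_c$, and attains this order. For the mean it attains the constant up to the factor $1+\zeta$.*

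The quantity $r_0(1-r_0)$ is the largest variance of a law on $[0,1]$ with mean $r_0$. To first order, an exactly truthful backtest therefore cannot benefit from a small loss variance, even though the bank reports its whole distribution.

## 4 Numerical illustration

Proposition 1 and Theorem 1 give the price of truthfulness for VaR in closed form:
$$\frac{\rho_c^{\rm all}}{\rho_c^{\rm ex}}\sim\frac{\Pi}{\varepsilon^2},\qquad\Pi=\begin{cases}\mathbb E_F[(L_1-r_0)^2\mid L_1>r_0],&r^*<r_0,\\ \mathbb E_F[(L_1-r_0)^2\mid L_1<r_0],&r^*>r_0.\end{cases}$$
For standard normal losses, $\mathbb E_F(L_1-r_0)_+^2=(1+r_0^2)(1-p)-r_0f(r_0)$. This gives the following values of $\Pi$.

| | $p=0.95$ | $p=0.975$ | $p=0.99$ |
|---|---|---|---|
| Standard VaR too low | 0.31 | 0.26 | 0.21 |
| Standard VaR too high | 3.88 | 4.96 | 6.47 |

At $p=0.99$ and $\varepsilon=0.1$, the leading terms are about 21 and 650. The price is higher when the standard model is too conservative, which is when an internal model would reduce the bank's capital.

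## 5 Conclusion

A consistent score does not make a comparative backtest truthful. For VaR and ES, a regulator who wants truthfulness must accept a rate of order $\delta^2$. For expectiles, she can keep the order $\delta$ by tolerating an arbitrarily small total manipulation gain.

The results have three limits. The upper bounds concern privately informed banks, and they do not cover a regulator who knows the conditional model up to a fixed parameter. The bounds for VaR and ES use conditional densities that are not uniformly bounded below. The constructions are truthful for expected log evidence, and we do not claim that they are truthful for the probability of passing.

## A Additional technical details

**Lemma A.1.** *(a) If $\mathbb E_Pe^Z\le1$ and $Z$ is $Q$-integrable, then $\mathbb E_QZ\le\mathrm{KL}(Q\|P)$.*

*(b) Let $\sigma^2>0$ be the variance of $D(\cdot,\psi(G))$ under $G\in\mathcal M$. If $\beta=\delta(G)\operatorname{osc}(\psi(G))/\sigma^2\le1/2$, then $K(G)\le(1+2\beta)\,\delta(G)^2/(2\sigma^2)$.*

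To study exact truthfulness, we reduce to finitely many outcomes. Fix $F^1,\dots,F^k\in\mathcal M$ and write $F_q=\sum_yq_yF^y$. Generate $L_t$ from $F^{Y_t}$, where the *label* $Y_t$ is revealed to the bank at time $t$. Let $\mathcal S$ be the open probability simplex. For $q_1,\dots,q_n\in\mathcal S$, define
$$\ell(q_1,y_1,\dots,q_n,y_n)=\int\log M_n(F_{q_1},x_1,\dots,F_{q_n},x_n)\prod_{t\le n}F^{y_t}(dx_t).$$
We only use reports and label probabilities that depend on past labels and independent signals. Conditioning on all labels and signals, and applying Jensen's inequality, gives
$$\mathbb Ee^\ell\le\mathbb EM_n.\tag{7}$$
Also $\mathbb E\ell=\mathbb E\log M_n$ when finitely many reports are used.

A function $A:\mathcal S\times\{1,\dots,k\}\to\mathbb R$ is a *proper rule* if
$$\sum_yq_yA(q',y)\le g(q):=\sum_yq_yA(q,y)\qquad\text{for all }q,q'\in\mathcal S.$$
Its *value* $g$ is convex, and $A(q,\cdot)$ is a subgradient of $g$ at $q$.

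**Lemma A.2.** *Suppose $\gamma_n=0$. There are proper rules $A_h$, indexed by label histories $h$ of length less than $n$, with values $g_h$, such that the following hold.*

*(a) If the labels have a fully supported law $P$, the honest bank has $\mathbb E\log M_n=\sum_hP(h)\,g_h(P(\cdot\mid h))$.*

*(b) There is a set $\mathcal S'\subseteq\mathcal S$ of full Lebesgue measure such that $\ell=\sum_tA_{y_{<t}}(q_t,y_t)$ whenever $q_1,\dots,q_n\in\mathcal S'$.*

In the next two lemmas $\psi$ is an expectile. Put $d(q,y)=\int D(x,\psi(F_q))\,dF^y(x)$, and let
$$N(q)=\Big\{\theta\in\mathcal S:\sum_y\theta_yd(q,y)\le0\Big\}$$
be the set of null label laws for the report $F_q$. Call a convex function $g$ on $\mathcal S$ *feasible* if
$$g(q)\le wg(q')+(1-w)\,\mathrm{KL}(\xi\|\theta)\tag{8}$$
whenever $q=wq'+(1-w)\xi$ with $q',\xi\in\mathcal S$ and $0<w<1$, $\psi(F_q)\ne r^*$, and $\theta\in N(q)$.

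**Lemma A.3.** *Suppose $F=F_{q^0}$ and $\psi(F_{q^*})=r^*$ for some $q^0,q^*\in\mathcal S$. Then $\rho_c^{\rm ex}\le\sup\{g(q^0):g\text{ feasible}\}$.*

**Lemma A.4.** *Let $q(z)$, $0\le z\le z_1$, be an affinely parametrized segment in $\mathcal S$, and let $0\le C\le1/(2z_1)$. Suppose that $\psi(F_{q(z)})\ne r^*$ and $q(z/2-Cz^2)\in N(q(z))$ for $0<z\le z_1$. Suppose also that $\mathrm{KL}(q(x)\|q(x'))\le J(x-x')^2/2$ on the segment. Then every feasible $g$ satisfies*
$$g(q(z))\le Jz^2\,\frac{s+6}{4s^2},\qquad s=\log(z_1/z),\quad0<z<z_1.$$

## B Proofs for all results

We use two observations repeatedly.

First, suppose that $\mathbb E[M_t/M_{t-1}\mid\mathcal F_{t-1}]\le\exp(\lambda\mathbb E[D_t\mid\mathcal F_{t-1}])$ for a constant $\lambda\ge0$. Then $M_n\exp(-\lambda\sum_{t\le n}\mathbb E[D_t\mid\mathcal F_{t-1}])$ is a supermartingale. It dominates $M_n$ under $H_w$, so the backtest is valid for $H_w$.

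Second, suppose that $\log M_n=\sum_tB(\widehat Q_t,L_t)$, where $G'\mapsto\int B(G',x)\,dG(x)$ is maximized at $G'=G$. The difference $X_n$ between the strategic and honest values of $\log M_n$ then has increments with nonpositive conditional means. If $X_n$ is integrable, backward induction gives $\mathbb E[X_n\mid\mathcal F_t]\le X_t$, and hence $\mathbb EX_n\le0$. The backtest is therefore exactly truthful.

### Proof of Lemma A.1

Part (a) is the Donsker–Varadhan inequality $\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Z$.

For (b), put $Z=D(\cdot,\psi(G))$ and $u=-\delta(G)\{Z-\delta(G)\}/\sigma^2$. Then $|u|\le\beta$, and $dP=(1+u)\,dG$ defines a law in $\mathcal M$ with $\mathbb E_PZ=0$. Moreover,
$$\mathrm{KL}(G\|P)=\mathbb E_G[u-\log(1+u)]\le(1+2\beta)\,\mathbb E_Gu^2/2.\qquad\square$$

### Proof of Proposition 1

We have $\operatorname{osc}(r_0)=O(\varepsilon)$. The best rate of (1) is $2\delta^2/\operatorname{osc}(r_0)^2$, which is at least a constant times $\delta$.

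In $L^2(F)$,
$$D(\cdot,r_0)=\nabla_rS(\cdot,r_0)\cdot(r^*-r_0)+o(\varepsilon),$$
and the gradient has a nonsingular covariance matrix. The variance $\sigma^2$ of $D(\cdot,r_0)$ therefore has order $\varepsilon^2$. Applying Lemma A.1(a) to iid null scenarios with constant report $F$, and then part (b), gives
$$\rho_c^{\rm all}\le K(F)\le(1+o(1))\,\delta^2/(2\sigma^2).$$

For VaR, $\sigma^2\sim p(1-p)\varepsilon^2$. Take $M_n=\prod_t(1+\lambda D_t\mathbf 1\{R_t=r_0\})$ with $\lambda=\delta/\sigma^2$. Since $\lambda D(\cdot,r_0)=O(\varepsilon)$ uniformly, this backtest is positive and valid for $H_c$ when $\varepsilon$ is small. Expanding the logarithm gives the rate $(1+o(1))\delta^2/(2\sigma^2)$. $\square$

### Proof of Proposition 2

Choose $P_j\in\mathcal M$ with $\int D(x,\psi(G_j))\,dP_j\le0$. Keep the signals and the reports $G_j$, but draw the loss from $P_j$ after signal $j$. This satisfies $H_c$. The divergence of the honest informed experiment from this one over $n$ days is $n\sum_jw_j\mathrm{KL}(G_j\|P_j)$.

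Optimize over the $P_j$. Pinsker's inequality gives (ii). Lemma A.1(a) shows that the honest informed bank has $\mathbb E\log M_n\le n\kappa$. Always reporting $F$ would give it $\mathbb E_F\log M_n$, which proves (i). $\square$

### Proof of Theorem 1

Reflecting losses and forecasts exchanges $p$ with $1-p$. It therefore suffices to treat reports $r\ge r^*$ for validity, and $r^*<r_0$ for the upper bound. For $r\ge r^*$,
$$D(x,r)=(x\wedge r-r^*)_+-(1-p)(r-r^*).\tag{9}$$

*Validity.* Put $u=\lambda(x\wedge r-r^*)_+$ and $U=\lambda(r-r^*)$. Then $0\le u\le U$ and $\lambda D=u-(1-p)U$. The daily factor in (3) is at most
$$e^{u-u^2/2}e^{-(1-p)U}\le(1+u)e^{-(1-p)U}.$$
Its expectation is at most $e^{\lambda\mathbb ED}$, so (3) is valid for $H_w$.

For (4) we use
$$e^{u-pu^2/2}\le1+\frac{e^{(1-p)u}-1}{1-p},\qquad u\ge0.\tag{10}$$
The two sides agree at zero, and the logarithmic derivative of the right side is
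$$\frac{1-p}{1-pe^{-(1-p)u}}\ge\frac1{1+pu}\ge1-pu.$$
This proves (10). Its right side is convex, so it lies below its chord on $[0,U]$. Under $H_c$, the conditional mean of $u$ is at most $(1-p)U$. The chord bound then gives $\mathbb E[e^{u-pu^2/2}\mid\mathcal F_{t-1}]\le e^{(1-p)U}$. Since $\lambda^2V\ge pu^2$, each factor in (4) has conditional mean at most one.

*Truthfulness.* For (3), this follows from the consistency of $S$. For (4), let $G$ be the true law and $r$ the reported forecast. If $r$ and $\psi(G)$ use the same branch of $V$, the expected log factor is at most
$$\max_{\lambda\ge0}\Big\{\lambda\delta(G)-\tfrac12\lambda^2\int V(x,\psi(G))\,dG\Big\}.$$
The honest report attains this nonnegative value. Otherwise $r^*$ lies between $r$ and $\psi(G)$. Convexity of the expected score then gives $\int D(x,r)\,dG\le0$, so the expected log factor is nonpositive. The rates in (i) follow by substitution.

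*Upper bound.* Fix $\zeta\in(0,1)$ and interior points $r_0<y_1<\dots<y_k$. Put $y_{k+1}=\infty$ and
$$J_j=(y_j,y_{j+1}],\quad z_j=y_j-r_0,\quad w_j=\frac{(1-\zeta)F(J_j)}{1-p},\quad c_j=\frac{z_j^2}{\sum_iw_iz_i^2}.$$
Let $m=F((r^*,r_0])\asymp\varepsilon$ and $\eta=\delta^2$. Define
$$G_j=\eta F+a_jF(\cdot\mid L\le r^*)+\theta c_jF|_{(r^*,r_0]}+b_jF(\cdot\mid J_j),$$
where $F|_{(r^*,r_0]}$ is the unnormalized restriction,
$$\theta=1-\frac\eta m\sum_iw_iF((r^*,y_i]),\qquad b_j=1-p-\eta F(L>y_j),$$
and $a_j$ makes the total mass one. As $\varepsilon\to0$, we have $(a_j,b_j,\theta)\to(p,1-p,1)$. Thus $G_j\in\mathcal M$ for small $\varepsilon$, and $\mathrm{VaR}_p(G_j)=y_j$.

The remainder $\nu=F-\sum_jw_jG_j$ has mass $w_0=1-\sum_jw_j\ge\zeta$. The choice of $\theta$ gives $\sum_jw_jG_j((r^*,y_j])=m$, so $\nu(L>r^*)=(1-p)w_0$. The density $d\nu/dF$ is positive on each of three regions:

- below $r^*$ it is constant, and $\nu$ has mass $pw_0>0$ there;
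- on $(r^*,r_0]$ it equals $(\eta/m)\sum_jw_jF((r_0,y_j])$;
- above $r_0$ it is at least $\zeta-\eta$.

Hence $G_0=\nu/w_0$ lies in $\mathcal M$ and has VaR $r^*$, so $K(G_0)=0$.

By (9), a law $G$ with VaR $y\ge r^*$ has $\delta(G)=\int_{(r^*,y]}(x-r^*)\,dG$. Therefore
$$\delta(G_j)=\theta c_j\delta+O(\eta)\sim c_j\delta.$$
Since $G_j((r^*,y_j])\to0$, the variance of $D(\cdot,y_j)$ under $G_j$ tends to $p(1-p)z_j^2$. Lemma A.1(b) gives
$$\kappa\le(1+o(1))\sum_{j\ge1}\frac{w_jc_j^2\delta^2}{2p(1-p)z_j^2}=\frac{(1+o(1))\,\delta^2}{2p(1-\zeta)\sum_jF(J_j)z_j^2}.$$
Apply Proposition 2(i) and let $\varepsilon\to0$. Then let $\zeta\downarrow0$ and refine the partition, so that the last sum tends to $\int(x-r_0)_+^2\,dF$. This proves $\rho_c^{\rm as}\le(1+o(1))\delta^2/(2v)$. Together with (i), it proves (ii). $\square$

### Proof of Theorem 2

Backtest (2) gives the lower bound. For the upper bound, write $r_0=(a_0,b_0)$, $r^*=(a^*,b^*)$ and
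$$e_G(b)=b+\frac1{1-p}\int(x-b)_+\,dG.$$
At $b=\mathrm{VaR}_p(G)$ this equals $\mathrm{ES}_p(G)$. Thus $\psi(G)=r^*$ exactly when the two affine functionals
$$i_1(G)=G(L>b^*)-(1-p),\qquad i_2(G)=e_G(b^*)-a^*$$
vanish. We have $|i_1(F)|\le(1+o(1))f(b_0)\varepsilon$ and $i_2(F)=O(\varepsilon)$.

*Splitting $F$.* Fix interior points $y_-<b_0<y_+<a_0$, and define the following laws:

- $B=F(\cdot\mid L<y_-)$;
- for $s$ near $a_0$, $T_s$ is the mixture of $F(\cdot\mid y_+<L<a_0)$ and $F(\cdot\mid L>a_0)$ with mean $s$;
- $N_+$ and $N_-$ are $F$ conditioned on $(b^*,b^*+4\varepsilon)$ and $(b^*-4\varepsilon,b^*)$, respectively.

Fix $w>0$ such that $2w(F+B+T_s)\le F/3$ as measures, for all such $s$. Given $k_\pm\ge0$, put
$$G_\pm=\varepsilon^2F+\xi_\pm B+k_\pm N_\pm+\omega_\pm T_s.$$
Here $\xi_\pm$ and $\omega_\pm$ are determined by total mass one and $G_\pm(L\le y_\pm)=p$. They do not depend on $s$. We have
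$$i_1(G_+)=k_++\varepsilon^2F((b^*,y_+]),\qquad i_1(G_-)=-k_--\varepsilon^2F((y_-,b^*]).$$

Choose $k_\pm$, one of them zero, so that $w\{i_1(G_+)+i_1(G_-)\}=i_1(F)$. Then $wk_\pm\le(1+o(1))f(b_0)\varepsilon$. For small $\varepsilon$, it follows that $wk_\pm N_\pm\le F/3$, $\xi_\pm=p+O(\varepsilon)$ and $\omega_\pm=1-p+O(\varepsilon)$. Next,
$$i_2(G_\pm)=b^*-a^*+\frac{\omega_\pm}{1-p}(s-b^*)+O(\varepsilon^2),$$
with a remainder free of $s$. The equation $w\{i_2(G_+)+i_2(G_-)\}=i_2(F)$ therefore has a solution $s=a_0+O(\varepsilon)$.

With these choices, $G_0=(F-wG_+-wG_-)/(1-2w)\ge F/3$ lies in $\mathcal M$. It satisfies $\psi(G_0)=r^*$, so $K(G_0)=0$.

*Bounding $K(G_\pm)$.* Put $a_\pm=\mathrm{ES}_p(G_\pm)$. The quantity $(1-p)\{e_{G_\pm}(b^*)-a_\pm\}$ is the integral of $|x-b^*|$ under $G_\pm$ over the interval between $b^*$ and $y_\pm$. It is $O(\varepsilon k_\pm+\varepsilon^2)=O(\varepsilon^2)$. Consequently $a_\pm-a^*=O(\varepsilon)$, and
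$$\frac{\delta(G_\pm)}{1-p}=\phi'(a^*)\{e_{G_\pm}(b^*)-a_\pm\}+\phi(a^*)+\phi'(a^*)(a_\pm-a^*)-\phi(a_\pm)=O(\varepsilon^2).$$
The function $D(x,\psi(G_\pm))$ converges uniformly to
$$\phi'(a_0)\{(x-b_0)_+-(x-y_\pm)_++(1-p)(b_0-y_\pm)\}.$$
This limit takes different constant values on $\{x<y_-\}$ and $\{x>y_+\}$. These sets have $G_\pm$-probabilities tending to $p$ and $1-p$, so the variance is bounded away from zero. Lemma A.1(b) gives $K(G_\pm)=O(\varepsilon^4)$. Thus $\kappa=O(\delta^2)$, and Proposition 2(i) completes the proof. $\square$

### Proof of Corollary 1

The two preceding proofs give mixtures with $\kappa=O(\delta^2)$. Apply Proposition 2(ii). $\square$

### Proof of Proposition 3

Let $I(x,r)=2p(x-r)_+-2(1-p)(r-x)_+$, so that $D(x,r)=2\int_{r^*}^rI(x,z)\,dz$. The function $z\mapsto\int I(x,z)\,dG$ vanishes at $\psi(G)$ and has slope in $[-2,-2\underline p]$. Hence
$$2\underline p\,(\psi(G)-r^*)^2\le\delta(G)\le2.\tag{11}$$
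Also $\operatorname{osc}(r)\le4|r-r^*|$. Hoeffding's lemma gives, under any law and for all real $\lambda$,
$$\log\mathbb Ee^{\lambda D(L,r)}\le\lambda\mathbb ED(L,r)+2\lambda^2(r-r^*)^2.\tag{12}$$
By (12) at $2\lambda$, the second term in (5) is the logarithm of a backtest valid for $H_w$. So is the minimum.

Put $Z_n=\sum_{t\le n}\{8\lambda^2(R_t-r^*)^2-\lambda D_t\}$. Then
$$\log M_n=\log\gamma+\lambda\sum_{t\le n}D_t-(Z_n+\log\gamma)_+.$$
For an honest bank, (11), (12) and $10\lambda=2\underline p$ show that $e^{Z_n}$ is a supermartingale. Thus $\mathbb E(Z_n+\log\gamma)_+\le\gamma\mathbb Ee^{Z_n}\le\gamma$. Honesty maximizes $\mathbb E\sum_tD_t$, and the subtracted term is nonnegative for every strategy. This proves $\gamma_n\le\gamma$ and gives the rate. Proposition 1 supplies the matching upper bound. $\square$

### Proof of Lemma A.2

*Step 1: two proper rules that differ in only one coordinate differ there by a constant.* Suppose they differ by $c(q)$ in coordinate $y$. Their values then differ by $q_yc(q)$. Along a closed segment in $\mathcal S$ both values are Lipschitz, and so is $c$. Almost everywhere on the segment, the derivative of each value is given by its subgradient. Hence $(q_yc)'=q_y'c$ almost everywhere, which gives $c'=0$.

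*Step 2: proof of (a).* For a fully supported label law $P$, let $s(P,\mathbf y)$ be $\ell$ evaluated at the labels $\mathbf y$ and the reports $P(\cdot\mid y_{<t})$. Truthfulness gives, for all such $P$ and $P'$,
$$\sum_{\mathbf y}P(\mathbf y)s(P',\mathbf y)\le\mathcal V(P):=\sum_{\mathbf y}P(\mathbf y)s(P,\mathbf y).\tag{13}$$
We show by induction on $n$ that $\mathcal V$ has the form in (a) for every real function $\ell$ satisfying (13). The case $n=1$ is immediate.

Describe $P$ by its first marginal $q$ and its continuation laws $P^1,\dots,P^k$. Let $W_y(q,P^y)$ be the conditional mean of $s(P,\mathbf Y)$ given $Y_1=y$. It does not depend on the other continuation laws, because $\ell$ uses only the reports along the realized path.

Deviating only on the first day shows that $(q,y)\mapsto W_y(q,P^y)$ is a proper rule. Changing $P^y$ changes only coordinate $y$ of this rule. Fix reference choices $\tilde q$ and $\tilde P$. Step 1 gives
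$$W_y(q,P^y)=A_\varnothing(q,y)+W_y(\tilde q,P^y),\qquad A_\varnothing(q,y):=W_y(q,\tilde P)-W_y(\tilde q,\tilde P),$$
and $A_\varnothing$ is proper. Deviating only after $Y_1=y$ shows that $\ell(\tilde q,y,\cdot)$ satisfies (13) for $n-1$ days, with value $W_y(\tilde q,\cdot)$. The induction hypothesis proves (a).

*Step 3: proof of (b).* Let $\mathcal S'$ be the set on which all the finitely many convex functions $g_h$ are differentiable. Take $q_1,\dots,q_n\in\mathcal S'$ and $P=q_1\otimes\dots\otimes q_n$. By (a), $\mathcal V$ is differentiable at $P$. The two vectors
$$\mathbf y\mapsto s(P,\mathbf y),\qquad\mathbf y\mapsto\sum_tA_{y_{<t}}(q_t,y_t)$$
define affine minorants of $\mathcal V$ that touch it at the interior point $P$. They must coincide. $\square$

### Proof of Theorem 3

Backtest (2) gives the lower bound. For the upper bound, we construct a noisy strategy that earns the same expected log evidence as the honest constant report.

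Use labels $0$ and $1$. Let $F^0$ and $F^1$ be the equal mixtures of $F$ with $F$ conditioned below and above its median, respectively. Write $F_q=(1-q)F^0+qF^1$, so that $F=F_{1/2}$. The expectile $\psi(F_q)$ is continuous and strictly increasing in $q$. For small $\varepsilon$, there is $q^*$ near $1/2$ with $\psi(F_{q^*})=r^*$.

A proper rule satisfies $A(q,0)=g(q)-qg'(q)$ almost everywhere, that is, $(g(q)/q)'=-A(q,0)/q^2$. Thus, for $1/2<b<1$,
$$g(1/2)=\frac{g(b)}{2b}+\int_{1/2}^b\frac{A(q,0)}{2q^2}\,dq.\tag{14}$$

*The noisy strategy.* Each day, independently, draw $b$ uniformly from $[2/3,3/4]$. With probability $1/(2b)$, set $(q,\theta)=(b,b)$. Otherwise set $\theta=0$ and draw $q$ from $(1/2,b)$ with density proportional to $q^{-2}$. The bank observes this signal and reports $F_q$. The label is Bernoulli$(\theta)$.

The labels are then iid fair coins. By (14), $\mathbb EA(q,Y)=g(1/2)$ for every proper rule. The reports lie in $\mathcal S'$ almost surely. For an exactly truthful backtest, Lemma A.2 therefore gives
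$$\mathbb E\ell=\sum_{t\le n}\mathbb E\,g_{Y_{<t}}(1/2)=\mathbb E_F\log M_n.\tag{15}$$
The function $d$ is itself a proper rule, with value $\delta(F_q)$. Hence $\mathbb Ed(q,Y)=\delta$.

*A nearby null scenario.* By (11), $\delta(F_b)\ge c>0$ uniformly in $b\in[2/3,3/4]$ and small $\varepsilon$. The affine function $\theta\mapsto(1-\theta)d(b,0)+\theta d(b,1)$ equals $\delta(F_b)$ at $b$ and is nonpositive at $q^*<b$. Its slope is therefore at least $c$.

Keep the signals and reports, but lower $\theta$ from $b$ to $b-3\delta/c$ on the first branch. This branch has probability at least $2/3$. The resulting conditional score gains $m_t$ are iid bounded functions of the signals, with $\mathbb Em_t\le-\delta$.

Call day $t$ exceptional if $m_t>0$ and $\sum_{s\le t}m_s>0$. On exceptional days use $\theta=q^*$ instead. The final conditional gains $m_t'$ satisfy $m_t'\le m_t$. They also satisfy $m_t'\le0$ whenever $\sum_{s\le t}m_s>0$. Induction on $t$ shows that all their partial sums are nonpositive, so $H_w$ holds.

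The signals have the same law in both experiments. An ordinary day contributes $O(\delta^2)$ to the divergence, and an exceptional day contributes $O(1)$. By Hoeffding's inequality, the expected number of exceptional days is at most
$$\sum_{t\ge1}\mathbb P\Big(\sum_{s\le t}m_s>0\Big)<\infty.$$
Now (7), (15) and Lemma A.1(a) give $\mathbb E_F\log M_n\le Cn\delta^2+C_\delta$, with $C_\delta$ independent of $n$. Divide by $n$ and let $n\to\infty$. $\square$

### Proof of Lemma A.3

Take an exactly truthful backtest valid for $H_c$, fix $n$, and apply Lemma A.2. Set $U_h=1$ for histories of length $n$, and recursively
$$U_h=\sup_{q\in\mathcal S',\ \theta\in N(q)}\sum_y\theta_ye^{A_h(q,y)}U_{hy}.$$
Then $U_\varnothing$ is a supremum of $\mathbb Ee^\ell$ over strategies and label laws satisfying $H_c$. By (7), $U_\varnothing\le1$. Since $q^*$ has full support and belongs to every $N(q)$, all $U_h$ are positive and finite.

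Replace $A_h(q,y)$ by $A_h(q,y)+\log(U_{hy}/U_h)$. The rules remain proper, and their sum along every path increases by $-\log U_\varnothing\ge0$. Their new values thus satisfy
$$\mathbb E_F\log M_n\le n\max_hg_h(q^0).$$

It remains to show that each new $g_h$ is feasible. For $q\in\mathcal S'$ and $\theta\in N(q)$, we now have $\sum_y\theta_ye^{A_h(q,y)}\le1$. If $q=wq'+(1-w)\xi$, propriety and Lemma A.1(a) give
$$g_h(q)=w\sum_yq_y'A_h(q,y)+(1-w)\sum_y\xi_yA_h(q,y)\le wg_h(q')+(1-w)\mathrm{KL}(\xi\|\theta).$$
For a general $q$ with $\psi(F_q)\ne r^*$, first move $\theta$ slightly toward $q^*$. By strict consistency, the inequality defining $N(q)$ becomes strict. Then perturb $\xi$ so that $q\in\mathcal S'$. Since $d$, $g_h$ and KL are continuous on the open simplex, (8) follows in the limit. $\square$

### Proof of Lemma A.4

Write $g(z)$ for $g(q(z))$. In (8), take $\xi=q(x)$ with $0<x<z$ and $\theta=q(z/2-Cz^2)$, and let $w\uparrow1$. At every point of differentiability,
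$$g(z)-(z-x)g'(z)\le\tfrac12J(x-z/2+Cz^2)^2.$$
Put $g(z)=z^2\chi(s)$, and choose $x=(1/2+a)z$ with $a=1/(2s+2)$. This gives
$$2a\chi+(1/2-a)\chi'\le\tfrac12J(a+Cz)^2.$$
Multiply by $2s(s+1)$ and use $Cz\le e^{-s}/2$. For almost every $s>0$,
$$(s^2\chi)'\le\tfrac14J\{1+(s+1)e^{-s}\}^2.$$
The function $s^2\chi$ is locally Lipschitz on $[0,\infty)$ and vanishes at zero. Integration gives $s^2\chi(s)\le J(s+21/4)/4$. $\square$

### Proof of Theorem 4

*Construction.* Suppose that the bank reports $G$, and put $s=\delta(G)$. Under any law with $\mathbb ED(L,\psi(G))\le0$, we claim that
$$\log\mathbb Ee^{\lambda D(L,\psi(G))}\le\lambda^2b(s),\qquad0\le\lambda\le1.\tag{16}$$
For $b(s)=s/\underline p$, this follows from (11) and (12).

For the mean, put $u=\psi(G)-r^*$, $m=r^*+u/2$ and $t=2\lambda u$. Then $s=u^2$ and $\lambda D=t(L-m)$. Convexity and the null give $\mathbb Ee^{tL}\le1+m(e^t-1)$. The third derivative of a Bernoulli cumulant generating function is at most one in absolute value. The left side of (16) is therefore at most
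$$\tfrac12t^2m(1-m)+\tfrac16|t|^3\le\lambda^2\{2r^*(1-r^*)u^2+3|u|^3\},$$
which proves the claim.

The daily log factor in (6) is $\lambda(s)D-\eta(s)$, where $\eta(s)=s\lambda(s)-\int_0^s\lambda$. Differentiation gives
$$\eta'=s\lambda'=(1+\zeta)b'\lambda^2,\qquad(b\lambda^2)'=b'\lambda^2\{1+2(1+\zeta)\lambda b/s\}.$$
Since $\lambda\le1/C$ and $b(s)/s$ is bounded, we have $(b\lambda^2)'\le\eta'$ for large $C$. Both functions vanish at zero, so $b\lambda^2\le\eta$. With (16), this proves validity for $H_c$.

If the true law is $Q$, the expected log factor is at most $\lambda(s)\delta(Q)-\eta(s)$. The derivative of this expression in $s$ is $\lambda'(s)\{\delta(Q)-s\}$. Its maximum is thus attained by the honest report, and the backtest is exactly truthful. Its rate is
$$\int_0^\delta\lambda(s)\,ds\sim\frac{\delta}{(1+\zeta)\,b'(0)\log(1/\delta)}.$$
Letting $\zeta\downarrow0$ gives both lower bounds.

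*Upper bound for expectiles.* Use $F^0$, $F^1$ and $q^*$ from the proof of Theorem 3, and $I$ from the proof of Proposition 3. The densities of $F^0$ and $F^1$ are bounded near $r_0$. Hence, uniformly for $r^*$ near $r_0$,
$$\int I(x,r^*+u)\,dF_{q^*+z}=c_1z-c_2u+O(u^2+|uz|),$$
with $c_1$ and $c_2$ bounded away from zero and infinity. It follows that
$$u(z):=\psi(F_{q^*+z})-r^*=c_1z/c_2+O(z^2),$$
and in particular $|q^*-1/2|\asymp\varepsilon$. For $|z'|\le|z|$, integration gives
$$\int D(x,r^*+u(z))\,dF_{q^*+z'}=2c_1u(z)\{z'-z/2+O(z^2)\}.$$
The segment $q(z)=q^*\pm z$ through $1/2$ therefore satisfies the hypotheses of Lemma A.4, with $C$, $z_1$ and $J$ independent of $\varepsilon$. Lemmas A.3 and A.4 give $\rho_c^{\rm ex}=O(\varepsilon^2/\log(1/\varepsilon))$.

*The constant for the mean.* By reflection, assume $r^*=r_0-\varepsilon$. Here $\delta=\varepsilon^2$, and a law is null for the report $r^*+z$, $z>0$, exactly when its mean is at most $r^*+z/2$.

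Choose $F^1,F^2\in\mathcal M$ with bounded densities relative to $F$, and with means $x_1$ near $0$ and $x_2$ near $1$. For small $c_0>0$, the law $F^3=(F-c_0F^1-c_0F^2)/(1-2c_0)$ lies in $\mathcal M$. Thus $F=F_{q^0}$ with $q^0\in\mathcal S$. Choose $\tilde q\in\mathcal S$ with a small third coordinate such that $F_{\tilde q}$ has mean $r_0$. The direction $e=(-1,1,0)/(x_2-x_1)$ increases the mean at unit speed.

We move from $q^0$ to a point near $\tilde q$ in $N$ steps. Let $c$ be the smallest coordinate of $q^0$ and $\tilde q$. Put $w=\exp\{-1/(cN)\}$ and, for $0\le j\le N$,
$$z_j=\varepsilon\Big(\frac{1+w}{2w}\Big)^j,\qquad q^j=\Big(1-\frac jN\Big)q^0+\frac jN\tilde q+(z_j-\varepsilon)e.$$
The law $F_{q^j}$ has mean $r^*+z_j$. As $\varepsilon\to0$, each ratio $q_y^{j+1}/q_y^j$ tends to a limit at most $1+1/(cN)<1/w$. For small $\varepsilon$, the vector $\xi=(q^j-wq^{j+1})/(1-w)$ therefore lies in $\mathcal S$. The mean of $F_\xi$ is $r^*+z_j/2$, so $\xi\in N(q^j)$.

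Taking $\theta=\xi$ in (8) gives $g(q^j)\le wg(q^{j+1})$ for every feasible $g$. Thus
$$g(q^0)\le w^Ng(q^N),\qquad w^Nz_N^2=\delta\cosh^{2N}\{1/(2cN)\}.$$

Now apply Lemma A.4 with $C=0$ to $q(z)=\tilde q+(z-\varepsilon)e$, for which $q(z_N)=q^N$. The second derivative of $x\mapsto\mathrm{KL}(q(x)\|q(x'))$ is $\sum_ye_y^2/q_y(x)$. For a small fixed $z_1$ and all small $\varepsilon$, we may therefore take any fixed
$$J>J_0:=\frac{1/\tilde q_1+1/\tilde q_2}{(x_2-x_1)^2}.$$
Since $\log(z_1/z_N)\sim\frac12\log(1/\delta)$, Lemma A.3 yields
$$\limsup_{\varepsilon\to0}\frac{\rho_c^{\rm ex}\log(1/\delta)}{\delta}\le\frac J2\cosh^{2N}\{1/(2cN)\}.$$
Let $N\to\infty$ and $J\downarrow J_0$. Finally let $\tilde q_3\to0$, $x_1\to0$ and $x_2\to1$. Then $J_0\to1/\{r_0(1-r_0)\}$, which matches the lower bound. $\square$

## References

Bates, S., Jordan, M. I., Sklar, M. and Soloff, J. A. (2022). Principal-agent hypothesis testing. arXiv:2205.06812.

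Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. *Operations Research* 72.

Clerico, E. (2026). Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769.

Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *Journal of Business & Economic Statistics* 13.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44.

Fissler, T., Ziegel, J. F. and Gneiting, T. (2016). Expected Shortfall is jointly elicitable with Value at Risk: implications for backtesting. *Risk*, January.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Gokul, A., Hartline, J., Hu, L., Ullman, J. and Wu, Y. (2026). Truthful calibration measures for sequential prediction. arXiv:2608.21348.

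Haghtalab, N., Qiao, M., Yang, K. and Zhao, E. (2024). Truthfulness of calibration measures. *Advances in Neural Information Processing Systems* 37.

Harvey, D. I., Leybourne, S. J. and Newbold, P. (1998). Tests for forecast encompassing. *Journal of Business & Economic Statistics* 16.

Henzi, A. and Ziegel, J. F. (2022). Valid sequential inference on probability forecast performance. *Biometrika* 109.

Holzmann, H. and Eulert, M. (2014). The role of the information set for forecasting, with applications to risk management. *Annals of Applied Statistics* 8.

Jiao, Z., Wang, Q. and Zhao, Y. (2025). Comparative e-backtesting. arXiv:2511.05840.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.

Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting: perspectives for banking regulation. *Annals of Applied Statistics* 11.

Pincheira, P. (2013). Shrinkage-based tests of predictability. *Journal of Forecasting* 32.

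Ramdas, A. (2026). Truthful and admissible principal–agent testing with nuisance parameters. arXiv:2610.41283.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.

Witkowski, J., Freeman, R., Vaughan, J. W., Pennock, D. M. and Krause, A. (2023). Incentive-compatible forecasting competitions. *Management Science* 69.
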